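\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ubad}{\textsf{UBAD}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\cs}{\bm{c}^\ast}

\title{A Counting Proof of the Error Bound for\\ Uncertainty-Based Active Peak Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $O(\log^2 m/m)$ localization bound of Narayanamurthy and Mitra for active peak detection is revisited. A short deterministic proof is given that uses neither matrix completion nor bandit theory. It dispenses with their distributional assumption, removes the factor $\log^2 m$, and yields the inequality with constant one and probability one. The proof also shows that the bound holds for every estimator on the grid, so the bound does not explain the empirical advantage of their algorithm.
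\end{abstract}

\section{Introduction}

We consider the task of locating the peak of a unimodal energy field from noisy samples on a grid, with no parametric model for the field. Chen and Mitra \cite{cm} approach this task by matrix factorization, and Choudhary \emph{et al.} \cite{cknm} combine matrix completion with active sampling. Narayanamurthy and Mitra \cite{nm} introduced the algorithm \ubad{}, which chooses each sample by an optimistic score. Their main result \cite[Theorem 2.2]{nm} bounds the average squared error over $m$ sequential samples by a gap-dependent sum times $\log^2 m/m$.

The argument in \cite{nm}, the only earlier one we know of, has three parts. The initial samples are analyzed with the matrix Bernstein inequality \cite{tropp}. A Gaussian law for the completed matrix, modeled on \cite{cfmy}, is then assumed \cite[Assumption 2.4]{nm}. Finally, rows and columns are treated as two independent bandits, and the regret bound of Audibert, Munos and Szepesv\'ari \cite{ams} is applied to each. The coefficients in the theorem take their form from \cite{ams}. Gap-dependent bounds are also known for unimodal bandits \cite{cp} and rank-one bandits \cite{kksvw}.

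In those bandit problems an arm may be pulled arbitrarily often. By contrast, \ubad{} never returns to a cell, so the size of the grid limits the number of rounds. Our proof compares this number with the size of the sum in the theorem. This note makes three contributions:
\begin{enumerate}
\item We prove the theorem of \cite{nm} in a stronger form. The only tool is the variance of the uniform distribution on $\{1,\dots,n\}$.
\item We recover its Gaussian and Laplacian special cases, again without logarithms.
\item We show that the bound is never smaller than the largest error possible on the grid.
\end{enumerate}

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$. Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. Sums without a stated range run over $[n]$.

\section{Problem Setting, Algorithm, and Main Result}

\subsection{Problem Setting}
The model is that of \cite{nm}. A source occupies the cell $\cs=(i^\ast,j^\ast)$ of an $n\times n$ grid, $n\ge2$. A query reveals one entry of
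\begin{equation}\label{eq:model}
\bY=\bH+\bZ ,
\end{equation}
where $\bZ$ has independent $\mathcal N(0,\sigma_n^2)$ entries. The true energy matrix $\bH\neq\bm 0$ is non-negative and unimodal with mode $\cs$: every column rises up to row $i^\ast$ and then falls, and every row rises up to column $j^\ast$ and then falls, with ties allowed. We need only the consequence
\begin{equation}\label{eq:unimodal}
0\le \bH_{k,l}\le\min\{\bH_{i^\ast,l},\,\bH_{k,j^\ast}\}\qquad\text{for all }k,l\in[n].
\end{equation}
As in the algorithm and proof of \cite{nm}, locations are index pairs, and the source location is identified with $\cs$. Put $d_{k,l}:=\|(k,l)-\cs\|$. To pass to physical units on a square of side $L$, multiply both sides of each error bound by $(L/n)^2$.

\subsection{The UBAD Algorithm}
We summarize \cite[Algorithm 1]{nm}.

\textbf{Initial Sampling:} The observed set $\Omega$ starts with $n$ cells, one in each row and each column.

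\textbf{Active Sampling:} Round $t=1,\dots,m$ begins with a rank-one estimate $\hat\bu\hat\bv^\intercal$ fitted to the observed entries. The algorithm queries a cell $(i_t,j_t)\notin\Omega$ maximizing $|\hat\bu_i\hat\bv_j|+\hat\bu_i^2+\hat\bv_j^2$, and adds it to $\Omega$. It then completes the matrix and keeps the leading singular component as its new estimate.

\textbf{Peak Detection:} The location $\hat\bs_t\in[n]^2$ reported in round $t$ maximizes $|\hat\bu_i\hat\bv_j|$ for the estimate held at the start of that round.

Each round uses up one unobserved cell (Lines 7 and 8 of that algorithm). Hence every run satisfies
\begin{equation}\label{eq:horizon}
m\le N:=n(n-1).
\end{equation}

\subsection{Main Result and Proof}
Let $b:=\max_{k,l}\bH_{k,l}$, and let $\bu,\bv$ be non-negative leading unit singular vectors of $\bH$. We do not require $\bH$ to have rank one. Following \cite{nm}, set\footnote{In \cite{nm} these quantities are defined from a rank-one matrix that is also written $\bY$, and that Lemma A.1 there calls the true energy matrix. If $\sigma_n=0$ then $\bY=\bH$. If $\sigma_n>0$ the noisy matrix has full rank almost surely, and using it in the coefficients would make the theorem false (Proposition \ref{prop:noisy}).}
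\begin{align*}
\Delta^u_{k|l}&:=\bH_{i^\ast,l}-\bH_{k,l}, & \gamma^u_{k,l}&:=\bu_k+2b\Delta^u_{k|l},\\
\Delta^v_{l|k}&:=\bH_{k,j^\ast}-\bH_{k,l}, & \gamma^v_{k,l}&:=\bv_l+2b\Delta^v_{l|k},
\end{align*}
and define
\begin{equation}\label{eq:B}
B:=\sum_{k\ne i^\ast}\ \sum_{l\ne j^\ast}
\frac{\gamma^u_{k,l}}{(\Delta^u_{k|l})^2}\cdot\frac{\gamma^v_{k,l}}{(\Delta^v_{l|k})^2}\cdot d_{k,l}^2 .
\end{equation}
A fraction with zero gap is given its limiting value $+\infty$. The sum printed in \cite{nm} also includes row $i^\ast$ and column $j^\ast$, where a gap always vanishes. We discard those terms. This only strengthens the theorem, and it makes $B$ finite whenever $\bH$ is strictly unimodal.

\begin{theorem}[Sequential Sampling]\label{thm:main}
Under \eqref{eq:model}, for every realization of the noise, every run of \ubad{} satisfies
\begin{equation}\label{eq:main}
\frac1m\sum_{t=1}^m\|\hat\bs_t-\cs\|^2\le\frac Bm .
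\end{equation}
In particular, the bound of \cite[Theorem 2.2]{nm},
\begin{equation}\label{eq:original}
\mathbb E\left[\frac1m\sum_{t=1}^m\|\hat\bs_t-\cs\|^2\right]\le C\,B\,\frac{\log^2m}{m},
\end{equation}
holds for $m\ge2$ with $C=1/\log^22<2.1$. It holds with probability one under any conditioning of the expectation.
\end{theorem}

The statement in \cite{nm} asks for probability $0.9$. At $m=1$ the factor $\log^2m$ degenerates to zero, while \eqref{eq:main} remains valid.

\begin{proof}
By \eqref{eq:unimodal}, every gap $\Delta$ lies in $[0,b]$. Since $\bu,\bv\ge0$, each of the two fractions in \eqref{eq:B} is at least $2b/\Delta\ge2$. Therefore
\begin{equation}\label{eq:step1}
B\ \ge\ 4\sum_{k\ne i^\ast}\sum_{l\ne j^\ast}d_{k,l}^2
\ =\ 4(n-1)\Big[\sum_k(k-i^\ast)^2+\sum_l(l-j^\ast)^2\Big].
\end{equation}
The uniform distribution on $[n]$ has mean $\mu=(n+1)/2$ and variance $(n^2-1)/12$. For any $p,i\in[n]$,
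\begin{equation}\label{eq:step2}
(p-i)^2\ \le\ \tfrac43(p-\mu)^2+4(\mu-i)^2
\ \le\ 4\Big[\frac{n^2-1}{12}+(\mu-i)^2\Big]
\ =\ \frac4n\sum_k(k-i)^2 .
\end{equation}
The first inequality is $\frac43x^2+4y^2-(x+y)^2=\frac13(x-3y)^2\ge0$, and the second uses $|p-\mu|\le(n-1)/2$. Apply \eqref{eq:step2} to both coordinates of $\hat\bs_t-\cs$, and then use \eqref{eq:step1} and \eqref{eq:horizon}:
\begin{equation}\label{eq:pointwise}
\|\hat\bs_t-\cs\|^2\ \le\ \frac4N\sum_{k\ne i^\ast}\sum_{l\ne j^\ast}d_{k,l}^2\ \le\ \frac BN\ \le\ \frac Bm .
\end{equation}
Averaging over $t$ gives \eqref{eq:main}, and taking expectations gives \eqref{eq:original}.
\end{proof}

The same estimate yields the two bounds in \cite[Corollary 2.5]{nm}.

\begin{corollary}[Special Cases]\label{cor:special}
For all $\sigma,\lambda>0$, and in particular for the parameter of a Gaussian or Laplacian field, the cumulative error $\sum_{t=1}^m\|\hat\bs_t-\cs\|^2$ is at most each of
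\[
24\sum_{k,l}\sigma^2d_{k,l}^2\exp\Big(\frac{d_{k,l}^2}{2n\sigma^2}\Big)
\qquad\text{and}\qquad
24\sum_{k,l}\lambda\, d_{k,l}^2\exp\Big(\frac{d_{k,l}}{2n\lambda}\Big).
\]
\end{corollary}

\begin{proof}
Since $e^x\ge x$ and each nonzero $d_{k,l}$ is at least $1$, both expressions are at least $\frac{12}{n}\sum_{k,l}d_{k,l}^3$. By the variance formula, the mean of $d_{k,l}^2$ over the grid is at least $(n^2-1)/6\ge n^2/9$. Jensen's inequality then gives $\sum_{k,l}d_{k,l}^3\ge\frac n3\sum_{k,l}d_{k,l}^2$. Both expressions are thus at least $4\sum_{k,l}d_{k,l}^2$, which bounds the cumulative error by \eqref{eq:horizon} and the first inequality in \eqref{eq:pointwise}.
\end{proof}

\textbf{Discussion:} The proof uses only two facts about \ubad{}: its estimates lie in the grid, and it runs for at most $N$ rounds. It therefore applies to any completion routine and any tie-breaking rule. It also applies to the query locations $(i_t,j_t)$, which take the place of $\hat\bs_t$ in the last step of the argument in \cite{nm}. For the same reason it applies to an estimator that always reports the cell farthest from the source. Thus \eqref{eq:original} is true, but it is not a convergence guarantee. The Appendix determines what happens if the algorithm is continued after the grid is exhausted.

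\section{Numerical Illustration}
The first experiment in \cite{nm} uses $n=100$ and $m=50$. For any field and any source cell, \eqref{eq:step1} and the variance formula give
\[
\frac Bm\ \ge\ \frac{2n(n-1)(n^2-1)}{3m}=1{,}319{,}868 .
\]
No squared error on this grid exceeds $2\cdot99^2=19{,}602$. The gains over passive and greedy sampling reported in \cite{nm} are therefore neither implied nor contradicted by the theorem.

\section{Conclusions and Future Work}
The error bound for \ubad{} follows from a lower bound on its coefficients and a count of the available cells. A guarantee that separates \ubad{} from other sampling rules would need a smaller right-hand side and an analysis of the sampling score itself. We do not provide such a guarantee here.

\appendix
\section{Scope of the Statement: Details}
Nothing in this appendix is needed for Theorem \ref{thm:main}. We examine two other ways of reading the statement in \cite{nm}.

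First, \ubad{} is undefined for $m>N$, but one can extend it by making no further queries. Then $\hat\bs_t=\hat\bs_{N+1}$ for all $t>N$, and this cell maximizes the absolute value of the best rank-one approximation of the full matrix $\bY$.

\begin{proposition}[Longer Horizons]\label{prop:long}
Suppose $B<\infty$, and extend \ubad{} as above.
\begin{enumerate}
\item If $\hat\bs_{N+1}=\cs$, then \eqref{eq:main} holds for every $m\ge1$. This is always the case when $\sigma_n=0$ and $\bH$ has rank one.
\item Otherwise the average error tends to a limit of at least $1$. For all sufficiently large $\sigma_n$ this event has probability above $1/2$, so \eqref{eq:original} fails for large $m$, whatever the constant $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Item 1:} The first $N$ rounds contribute at most $B$ to the cumulative error, and later rounds contribute nothing. If $\bY=\bH$ has rank one, it is its own best rank-one approximation. Since $B<\infty$, all gaps in \eqref{eq:B} are positive, so $\bu$ and $\bv$ have unique maxima at $i^\ast$ and $j^\ast$. Hence $\hat\bs_{N+1}=\cs$.

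\textbf{Item 2:} The limit is $\|\hat\bs_{N+1}-\cs\|^2\ge1$. As $\sigma_n\to\infty$, the law of $\bY/\sigma_n$ converges in total variation to that of a standard Gaussian matrix. For such a matrix the maximizing cell is almost surely unique, and it is uniform by invariance under row and column permutations. Scaling does not change this cell, so $\Pr(\hat\bs_{N+1}=\cs)\to n^{-2}\le1/4$.
\end{proof}

Second, one might compute the coefficients from the noisy matrix and take the probability $0.9$ to refer to the noise.

\begin{proposition}[Noisy Coefficients]\label{prop:noisy}
If $\bY$ replaces $\bH$ in the definitions of $b$, $\bu$, $\bv$ and the gaps, there is a strictly unimodal rank-one field for which the right-hand side of \eqref{eq:original} is negative with probability above $0.3$. This remains so if the terms in row $i^\ast$ and column $j^\ast$ are restored, with the term at $\cs$ counted as zero.
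\end{proposition}

\begin{proof}
Take $n=m=2$, $\cs=(1,1)$, $\sigma_n=1$, and $\bH=\bm a\bm a^\intercal$ with $\bm a=(A+A^{-2},A)^\intercal$. Fix $\bZ$ and let $A\to\infty$. Then $b\to\infty$, all differences between entries of $\bH$ tend to $0$, and the entries of $\bu,\bv$ stay in $[-1,1]$. The only term of $B$ has the sign of
\[
\frac{\gamma^u_{2,2}\gamma^v_{2,2}}{4b^2}\longrightarrow(\bZ_{1,2}-\bZ_{2,2})(\bZ_{2,1}-\bZ_{2,2}).
\]
The limit is negative when $\bZ_{2,2}$ is the median of these three variables, which has probability $1/3$.

Now restore the terms $(1,2)$ and $(2,1)$. For large $A$ the matrix $\bY$ is positive, and so are $\bu$ and $\bv$. The two numerators eventually have the signs of $\bZ_{1,1}-\bZ_{1,2}$ and $\bZ_{1,1}-\bZ_{2,1}$. Both terms are then $-\infty$ when $\bZ_{1,1}$ is the least of these three variables, which again has probability $1/3$. In either case, Fatou's lemma gives the claim for large $A$.
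\end{proof}

\end{document}
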